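\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\er}[1]{\breve{\mathbf{#1}}}
\newcommand{\Fss}{\breve{\mathcal F}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cU}{\mathcal U}
\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\Toe}{\mathsf T}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Minimax signal generators for time domain a posteriori error estimation in model order reduction}
\author{Claude}
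\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error of a reduced linear model on a time interval $[0,T]$ can be bounded a posteriori by approximating the input with a signal generator. Liljegren-Sailer does this with a Fourier series. We ask which generator is best, and whether other offline data could serve better than its moments. We consider zero initial conditions and the worst case over all stable error systems that obey an a priori bound $\alpha$. For one input and one output, every estimator of the error signal that stores $m$ continuously computed numbers is matched or outperformed, on every input, by a generator of order at most $m$ with growing modes. For inputs obtained from unit-energy signals by a convolution filter, the minimax error is exactly $\alpha$ times the $(m+1)$st singular value of the filter. We also find the exact value for several inputs and outputs. For inputs with $u(0)=0$ and $\|\dot u\|_{L^2}\le1$, an optimal generator is given by $m$ branches of the Lambert W function. It yields two-sided error bounds that, unlike the Fourier bound, converge to the true error for every square-integrable input and every initial condition. The constant for the above input class cannot be lowered even for errors of Balanced Truncation.
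\end{abstract}

\section{Introduction}\label{sec:intro}
Let a full order model (FOM) with $p$ inputs and $q$ outputs be given by
\[
\dot{\mb x}=\mb A\mb x+\mb Bu,\qquad y=\mb C\mb x+\mb Du,\qquad \mb x(0)=\mb x_0\in\R^N,
\]
on the time interval $[0,T]$. A reduced order model (ROM) of dimension $n$ has the same form, and its quantities carry the index $\mathrm r$. The reduction error $E=y-y_{\mathrm r}$ is the output of the error system
\begin{equation}\label{eq:err}
\dot{\er x}=\er A\er x+\er Bu,\qquad E=\er C\er x+\er Du,\qquad \er x(0)=\er x_0,
\end{equation}
where
\[
\er A=\begin{bmatrix}\mb A&\\&\mb A_{\mathrm r}\end{bmatrix},\quad
\er B=\begin{bmatrix}\mb B\\ \mb B_{\mathrm r}\end{bmatrix},\quad
\er C=\begin{bmatrix}\mb C&-\mb C_{\mathrm r}\end{bmatrix},\quad
\er D=\mb D-\mb D_{\mathrm r},\quad
\er x_0=\begin{bmatrix}\mb x_0\\ \mb x_{\mathrm r0}\end{bmatrix}.
\]
Its transfer function is $H(s)=\er C(s\mb I-\er A)^{-1}\er B+\er D$. We write $\C_+$ for the open right half-plane and $\|\cdot\|_T$ for the norm of $L^2(0,T)$. Our standing assumption is met by Balanced Truncation (BT) and by related methods.

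\begin{assum}\label{ass}
The FOM and the ROM are real and asymptotically stable. A constant $\alpha>0$ with $\|H\|_\infty:=\sup_{s\in\C_+}\|H(s)\|\le\alpha$ is known.
\end{assum}

For $\er x_0=\mb 0$, this gives the a priori bound $\|E\|_T\le\alpha\|u\|_T$. Liljegren-Sailer \cite{LS23} adapts that bound to the input at hand. A truncated Fourier series of $u$ is viewed as the output of a signal generator, and its steady-state response is computed from \emph{moments}, that is, values of $H$. The transient is bounded with a Gramian, and $\alpha$ is applied to the rest of the input. The resulting bound is rigorous and cheap, but it need not approach $\|E\|_T$ as the order grows, see Section~\ref{sec:fourier}. Other generators are mentioned in \cite{LS23} as a possible extension.

In this paper we ask for the best generator of order $m$. We also ask whether $m$ other numbers computed offline from the error system, such as Gramian entries or simulation results, could be more useful than its $m$ moments. The answer is most explicit for $p=q=1$, $\er x_0=\mb 0$ and inputs with $u(0)=0$ and $\dot u\in L^2$. The Fourier frequencies solve $e^{sT}=1$. They should be replaced by the $m$ solutions in $\C_+$ of
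\begin{equation}\label{eq:lambert}
s\,e^{sT}=(-1)^{m+1}\Omega,\qquad \Omega:=\frac{(m+\frac12)\pi}{T}.
\end{equation}
For a suitable signal $w$ of this generator, the steady-state response $\Fss(w)$ alone satisfies
\begin{equation}\label{eq:headline}
\|E-\Fss(w)\|_T\le\frac{\alpha\,T}{(m+\frac12)\pi}\,\|\dot u\|_T .
\end{equation}
No estimator that stores $m$ real numbers depending continuously on the error system achieves a smaller constant for all systems in Assumption~\ref{ass}. Theorem~\ref{thm:opt} gives the corresponding exact result for all $p,q$ and all input classes defined by a scalar convolution filter. If only the norm $\|E\|_T$ is to be bounded, we obtain optimality up to a constant factor (Theorem~\ref{thm:norm}). The factor is $2$ for linear offline data, and $88$ for all continuous data in the setting of \eqref{eq:headline}.

Other a posteriori bounds rest on residuals \cite{HO11,FAB17} or on the Gramian of the error system \cite{LS22}. We are not aware of a matching lower bound for any of them. Our tools come from several sources. The link between signal generators and moments is taken from \cite{Ast10}, see also \cite{CGSL19} for general exponential inputs. The use of Borsuk's theorem and Blaschke products to show that point evaluations are optimal for bounded analytic functions is due to Fisher and Micchelli \cite{FM80,FM85}. We adapt it to matrix-valued functions and finite-time responses. Optimal recovery of transfer functions from given samples is studied in \cite{EF18} and the references there. Adamjan--Arov--Krein (AAK) theory \cite{AAK71} is a known way to select exponents for approximating a single function \cite{BM05}, and here it selects them for a class of inputs. The transcendental equations and all-pass functions that this theory produces for delay systems are familiar from \cite{GLP90,Oht99,MMZ02}. The contribution of this paper is that the lower bound and the AAK construction meet exactly in the error estimation problem, together with the explicit bound that results and its sharpness for BT.

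Section~\ref{sec:known} collects the results we quote. Generators with growing modes are introduced in Section~\ref{sec:gen}, and their frequencies are chosen in Section~\ref{sec:choice}. The error bound and its optimality are proven in Section~\ref{sec:main}. Section~\ref{sec:valid} examines the bound on examples that can be solved in closed form.

\section{Results from systems and approximation theory}\label{sec:known}

\subsection{A priori bound and finite-time responses}
Let $\sigma_1\ge\dots\ge\sigma_N$ be the Hankel singular values of an asymptotically stable minimal FOM. If $\sigma_n>\sigma_{n+1}$, then BT satisfies Assumption~\ref{ass} with $\alpha=2\sum_{j>n}\sigma_j$, see \cite{Enn84,Ant05}. The observability Gramian $\er Q$ of \eqref{eq:err} satisfies
\begin{equation}\label{eq:gram}
\int_0^\infty|\er Ce^{t\er A}\mb z|^2\,dt=\mb z^T\er Q\mb z .
\end{equation}
It is cheap to obtain once the FOM has been balanced \cite{LS22}.

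Let $F$ be analytic and bounded on some half-plane $\re s>a$. We denote by $F_T$ the operator on $L^2(0,T)$ that maps an input to the zero-state response of the system with transfer function $F$. Causality and the Paley--Wiener theorem give
\begin{equation}\label{eq:calc}
(FG)_T=F_TG_T,\qquad (e^{-sT}F)_T=0,\qquad \|F_T\|\le\|F\|_\infty,
\end{equation}
where the last inequality is for $F$ analytic and bounded on $\C_+$. Moreover, for $F_j$ analytic on $\C_+$ and every $u\in L^2(0,T)$,
\begin{equation}\label{eq:conv}
\sup_j\|F_j\|_\infty<\infty\ \text{ and }\ F_j\to F\text{ pointwise on }\C_+
\quad\Longrightarrow\quad \|(F_j)_Tu-F_Tu\|_T\to0 .
\end{equation}
This follows from Plancherel's identity on the line $\re s=1$ and dominated convergence.

\subsection{Hankel and Toeplitz approximation}\label{sec:aak}
We use two classical theorems.

\emph{AAK and Kronecker} \cite{AAK71}, \cite[Chapters~1 and~4]{Pel03}. Let $h\in L^1(0,\infty)$. The Hankel operator $(\Gamma v)(t)=\int_0^\infty h(t+\tau)v(\tau)\,d\tau$ is compact on $L^2(0,\infty)$. For each $m\ge0$ there is exactly one Hankel operator $\Gamma_m$ of rank at most $m$ for which $\|\Gamma-\Gamma_m\|$ equals the $(m+1)$st singular value of $\Gamma$. Its range is spanned by functions $t^je^{-s_kt}$ with $s_k\in\C_+$, $0\le j<m_k$ and $\sum_km_k\le m$.

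\emph{Carath\'eodory--Fej\'er} \cite{FF90}. The variable $\zeta=(1-s)/(1+s)$ identifies $\C_+$ with the unit disc. For a matrix function $S=\sum_jS_j\zeta^j$, let $\Toe_m(S)$ be the block lower triangular Toeplitz matrix with first block column $S_0,\dots,S_m$. Every matrix of this structure with spectral norm at most $1$ equals $\Toe_m(S)$ for some analytic $S$ with $\|S\|_\infty\le1$.

If the matrix is real, then $S$ can be taken real by averaging it with $\overline{S(\bar\zeta)}$. We also recall that the Fej\'er means of $S$ are polynomials in $\zeta$, and hence stable rational functions of $s$. Their norm is at most $\|S\|_\infty$, and they converge to $S$ locally uniformly.

\section{Systems driven by growing signals}\label{sec:gen}
A \emph{generator of order $m$} is a list $\Lambda=(s_1,\dots,s_m)$ of points of $\C_+$ that is invariant under complex conjugation. Repetitions are allowed. We associate with it the signal space and the all-pass function
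\[
\cX_\Lambda=\operatorname{span}\{t^je^{s_kt}:\ 0\le j<\text{multiplicity of }s_k\},\qquad
\Theta_\Lambda(s)=\prod_{k=1}^m\frac{s-s_k}{s+s_k}.
\]
The steady-state response of the error system is the linear map given by
\[
\Fss(t^je^{s_kt}\lambda)=\partial_s^j\bigl(H(s)e^{st}\bigr)\big|_{s=s_k}\lambda,\qquad\lambda\in\C^p .
\]
It depends on $H$ only through the moments $H^{(j)}(s_k)$, which amount to $pqm$ real numbers.

Unlike sinusoids, the signals in $\cX_\Lambda$ have a past of finite energy. We therefore work in $L^2(-\infty,T)$, with norm $\|\cdot\|_-$, and extend the input $u$ by zero to $t<0$. Let $w$ be the componentwise orthogonal projection of $u$ onto $\cX_\Lambda$ in this space. It is real, and we set
\[
\rho_\Lambda(u):=\|u-w\|_-=\sqrt{\|u\|_T^2-\|w\|_-^2}.
\]
For distinct points, $w(t)=\sum_k\lambda_ke^{s_k(t-T)}$ is found from the Cauchy system
\begin{equation}\label{eq:cauchy}
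\sum_{k=1}^m\frac{\lambda_k}{s_j+s_k}=\int_0^Tu(t)\,e^{s_j(t-T)}\,dt,\qquad j=1,\dots,m .
\end{equation}
Since $w$ also approximates the zero past of $u$, the transient needs no separate treatment.

\begin{lem}\label{lem:ss}
Let Assumption~\ref{ass} hold. For every generator $\Lambda$ and every $u\in L^2(0,T)$,
\[
\|H_Tu-\Fss(w)\|_T\le\alpha\,\rho_\Lambda(u)\qquad\text{and}\qquad \rho_\Lambda(u)=\|(\Theta_\Lambda)_Tu\|_T .
\]
\end{lem}

\begin{proof}
Start the error system from rest at $t=-\infty$. By causality it acts on $L^2(-\infty,T)$ with norm at most $\alpha$, and it maps $u$ to $H_Tu$. It maps $w$ to $\Fss(w)$, because
\[
\int_{-\infty}^te^{(t-\tau)\er A}\er Be^{s\tau}d\tau=(s\mb I-\er A)^{-1}\er Be^{st},\qquad s\in\C_+,
\]
and this identity can be differentiated in $s$. Applying the system to $u-w$ gives the inequality.

For the identity it suffices to consider scalar $u$. Drive a minimal realization $(\mb A_1,\mb b_0,\mb c_0,1)$ of $\Theta_\Lambda$ by $u-w$, extended by zero for $t>T$. Its state at time $T$ is $\int_{-\infty}^Te^{(T-\tau)\mb A_1}\mb b_0\,(u-w)(\tau)\,d\tau$. This vanishes, because the entries of $e^{(T-\tau)\mb A_1}\mb b_0$ lie in $\cX_\Lambda$. Hence the output vanishes for $t>T$. For $t\le T$ the output is the response to $u$ alone, because the moments of $\Theta_\Lambda$ at $\Lambda$ are zero. An all-pass system preserves the norm of $L^2(\R)$, so $\|u-w\|_-=\|(\Theta_\Lambda)_Tu\|_T$.
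\end{proof}

\section{Choice of the generator}\label{sec:choice}
Prior knowledge of the input, such as its smoothness or frequency range, can be expressed by a filter. For a real scalar kernel $\varphi\in L^1(0,T)$, let
\[
(\cW v)(t)=\int_0^t\varphi(t-\tau)v(\tau)\,d\tau,\qquad
\cU_\cW=\{\cW v:\ v\in L^2(0,T;\R^p),\ \|v\|_T\le1\}.
\]
We write $\mu_1\ge\mu_2\ge\dots$ for the singular values of $\cW$ acting on scalar signals in $L^2(0,T)$. No subspace of dimension $m$ approximates the scalar class with an error below $\mu_{m+1}$. Generators attain this value, even though they must approximate the zero past as well.

\begin{lem}\label{lem:aak}
For every $m\ge0$ there is a generator $\Lambda$ of order at most $m$ such that $\rho_\Lambda(u)\le\mu_{m+1}$ for all $u\in\cU_\cW$.
\end{lem}

\begin{proof}
It suffices to show $\rho_\Lambda(\cW v)\le\mu_{m+1}\|v\|_T$ for scalar $v$. Let $\Gamma$ be the Hankel operator with $h(t)=\varphi(T-t)$ for $t<T$ and $h(t)=0$ otherwise. Then $(\Gamma v)(t)=(\cW v)(T-t)$ for $t<T$, and $(\Gamma v)(t)=0$ for $t>T$. Thus $\Gamma$ has the singular values $\mu_j$. The approximant $\Gamma_m$ from Section~\ref{sec:aak} is real by uniqueness, so the exponents of its range form a generator $\Lambda$. The reflection $t\mapsto T-t$ maps this range onto $\cX_\Lambda$. Therefore $\rho_\Lambda(\cW v)\le\|(\Gamma-\Gamma_m)v\|\le\mu_{m+1}\|v\|_T$.
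\end{proof}

The basic example is the integrator $\cV=(1/s)_T$. Its class $\cU_\cV$ consists of the inputs with $u(0)=0$ and $\|\dot u\|_T\le1$. Its singular values are $\mu_j=T/((j-\frac12)\pi)$, so that $\mu_{m+1}=1/\Omega$. In this case the generator can be written down and verified directly.

\begin{lem}\label{lem:lambert}
Let $m\ge1$. Equation \eqref{eq:lambert} has exactly $m$ solutions in $\C_+$, and they are simple. The generator $\Lambda_m$ that they form satisfies
\[
\rho_{\Lambda_m}(\cV v)=\|(\Theta_{\Lambda_m})_T\cV v\|_T\le\Omega^{-1}\|v\|_T\qquad\text{for all }v\in L^2(0,T).
\]
\end{lem}

\begin{proof}
Put $z=sT$ and $\nu=\Omega T=(m+\frac12)\pi$, and define $X>0$ by $Xe^X=\nu$. The solutions with $\re z\ge0$ lie on the arc $|z|e^{\re z}=\nu$, that is,
\[
z=x\pm\iu\sqrt{\nu^2e^{-2x}-x^2},\qquad 0\le x\le X .
\]
As $z$ runs along this arc from $-\iu\nu$ to $\iu\nu$, both $\im z$ and $\arg z$ increase strictly. Their sum, which is an argument of $ze^z$, thus increases from $-(m+1)\pi$ to $(m+1)\pi$. The solutions are the points where it is congruent to $(m+1)\pi$ modulo $2\pi$. These are the two endpoints and $m$ interior points. They are simple because $(1+z)e^z\neq0$ on the arc, and they are symmetric under conjugation.

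Write $\varepsilon=(-1)^{m+1}$, $\Theta=\Theta_{\Lambda_m}$ and
\begin{equation}\label{eq:psi}
d(s)=s-\varepsilon\Omega e^{-sT},\qquad \psi(s)=\frac{\Omega+\varepsilon se^{-sT}}{\Omega\,d(s)} .
\end{equation}
On the imaginary axis the numerator of $\psi$ equals $-\varepsilon e^{-sT}\,\overline{d(s)}$. Hence $|\psi|=1/\Omega$ there, and the singularities at $\pm\iu\Omega$ are removable. The zeros of $d$ in $\C_+$ are cancelled by $\Theta$. For $\re s\ge0$ and $|s|\ge2\Omega$ we have $|d(s)|\ge|s|/2$, so $\psi$ is bounded on that set. It follows that $\Theta\psi$ is analytic and bounded on $\C_+$, with $\|\Theta\psi\|_\infty=1/\Omega$. Finally,
\[
\psi(s)-\frac1s=e^{-sT}\,\frac{\varepsilon(s^2+\Omega^2)}{\Omega\,s\,d(s)},
\]
and the last fraction is bounded for $\re s>2\Omega$. By \eqref{eq:calc} we obtain $\Theta_T\cV=(\Theta\psi)_T$, which has norm at most $1/\Omega$. Lemma~\ref{lem:ss} completes the proof.
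\end{proof}

In terms of the branches $\mathrm W_k$ of the Lambert W function \cite{CGHJK96}, the points of $\Lambda_m$ are
\[
s_k=\frac1T\,\mathrm W_k\bigl((-1)^{m+1}(m+\tfrac12)\pi\bigr),\qquad -\frac m2\le k<\frac m2 .
\]
For odd $m$, the imaginary part of $s_k$ is within $\pi/(2T)$ of the Fourier frequency $2\pi k/T$. The essential change is the growth rate $\re s_k=T^{-1}\log(\Omega/|s_k|)$.

\begin{rem}
Expansions in exponentials can be exponentially ill-conditioned, but for $\Lambda_m$ the loss is only polynomial. Let $z_k=s_kT$, and let $\delta_k$ be the distance of the $k$th normalized exponential from the span of the others in $L^2(-\infty,T)$. The proof above shows $\re z_k\le X$ and $|z_k-z_j|\ge(2|k-j|-1)\pi$. Cauchy's determinant formula then gives
\[
\delta_k^{-2}=\prod_{j\ne k}\Bigl(1+\frac{4\re z_k\re z_j}{|z_k-z_j|^2}\Bigr)
\le\prod_{l\ge1}\Bigl(1+\frac{4X^2}{(2l-1)^2\pi^2}\Bigr)^2=\cosh^2X\le\nu^2,
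\]
where we used $X\ge1$. Each of the $m$ terms of $w$ therefore has norm at most $\nu\|u\|_T$. Errors of size $\epsilon$ in the moments change $\Fss(w)$ by at most $m(m+\frac12)\pi\,\epsilon\,\|u\|_T$.
\end{rem}

\section{A posteriori error bound and its optimality}\label{sec:main}

\subsection{Two-sided error bound}
To cover general inputs and initial conditions, we split off a constant input $u_0\in\R^p$. Any choice is allowed, and $u_0=u(0)$ is the natural one for a continuous input. The response of \eqref{eq:err} to $u_0$ and $\er x_0$ has the time derivative
\[
g(t)=\er Ce^{t\er A}\mb z,\qquad \mb z=\er A\er x_0+\er Bu_0 .
\]
Let $g_m$ be the componentwise orthogonal projection of $g$ in $L^2(0,\infty)$ onto the span of the functions $e^{-s_kt}$, $s_k\in\Lambda_m$. It is found from a system like \eqref{eq:cauchy} with the right-hand sides $\er C(s_j\mb I-\er A)^{-1}\mb z$.

\begin{thm}[A posteriori error bound]\label{thm:bound}
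Let Assumption~\ref{ass} hold, and let $u\in L^2(0,T)$, $u_0$, $\er x_0$ and $m\ge1$ be arbitrary. Let $w$ be the projection from Section~\ref{sec:gen} for the generator $\Lambda_m$ and the input $u-u_0\in L^2(0,T)$. Define
\begin{align*}
E_m&=\Fss(w)+\er C\er x_0+\er Du_0+\cV g_m,\\
\Delta_m&=\alpha\,\rho_{\Lambda_m}(u-u_0)+\Omega^{-1}\sqrt{\mb z^T\er Q\mb z-\|g_m\|^2_{L^2(0,\infty)}}\,.
\end{align*}
Then $\|E-E_m\|_T\le\Delta_m$, and consequently
\[
\|E_m\|_T-\Delta_m\le\|E\|_T\le\|E_m\|_T+\Delta_m .
\]
Both bounds converge to $\|E\|_T$ as $m\to\infty$. If $u$ is absolutely continuous with $\dot u\in L^2(0,T)$ and $u_0=u(0)$, then
\[
\Delta_m\le\frac{T}{(m+\frac12)\pi}\Bigl(\alpha\|\dot u\|_T+\sqrt{\mb z^T\er Q\mb z}\Bigr).
\]
\end{thm}

\begin{proof}
By linearity, $E=H_T(u-u_0)+\er C\er x_0+\er Du_0+\cV g$. Hence
\[
E-E_m=\bigl(H_T(u-u_0)-\Fss(w)\bigr)+\cV(g-g_m).
\]
Lemma~\ref{lem:ss} bounds the first term. The Laplace transform of $g-g_m$ vanishes on $\Lambda_m$, so it is divisible by $\Theta=\Theta_{\Lambda_m}$ in the Hardy space $H^2(\C_+)$. Thus $g-g_m$ is the response of $\Theta$ to a signal $v$ with the same norm in $L^2(0,\infty)$. By \eqref{eq:gram}, this norm is the square root in $\Delta_m$. Lemma~\ref{lem:lambert} gives
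\[
\|\cV(g-g_m)\|_T=\|\Theta_T\cV v\|_T\le\Omega^{-1}\|v\|_{L^2(0,\infty)},
\]
which proves $\|E-E_m\|_T\le\Delta_m$.

The rate follows from Lemma~\ref{lem:lambert} with $u-u_0=\cV\dot u$. For general $u$ and any $v\in L^2(0,T)$ we have $\rho_{\Lambda_m}(u-u_0)\le\|u-u_0-\cV v\|_T+\Omega^{-1}\|v\|_T$. The range of $\cV$ is dense, so $\Delta_m\to0$.
\end{proof}

The offline phase requires the matrices $\er C(s_k\mb I-\er A)^{-1}$, and the Gramian if $\mb z\ne\mb 0$. It involves no time integration of the FOM. For $m=2K+1$, the number of shifted matrices to be factorized is the same as for the Fourier series of order $K$ in \cite{LS23}. For $\er x_0=\mb 0$, the online cost is independent of $N$.

\subsection{Optimality for the error signal}
From now on $\er x_0=\mb 0$. Let $\cH_\alpha$ be the set of real, stable, rational $q\times p$ transfer functions with $\|H\|_\infty\le\alpha$. This is exactly the set that Assumption~\ref{ass} leaves open, even when the ROM is known, since any such $H$ can be connected in parallel to the ROM.

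\begin{defn}
An \emph{offline phase of size $M$} is a map $\cI:\cH_\alpha\to\R^M$ that is continuous on the intersection of $\cH_\alpha$ with each finite-dimensional subspace. An \emph{estimator of size $M$} consists of such a map and an arbitrary rule that assigns a signal $\mathcal A(\cI(H),u)\in L^2(0,T)$ to the stored data and the input. Its worst-case error for the input $u$ is
\[
e(u)=\sup_{H\in\cH_\alpha}\|H_Tu-\mathcal A(\cI(H),u)\|_T .
\]
\end{defn}

The continuity requirement is weak. It admits full or tangential moments anywhere in the closed right half-plane, samples of simulated outputs, and system norms. It also admits the Gramian terms of \cite{LS23}, which are quadratic forms in $H$. By Lemma~\ref{lem:ss}, a generator of order $m$ gives an estimator of size $pqm$ with $e(u)\le\alpha\rho_\Lambda(u)$.

The next lemma extends the argument of \cite{FM80}. An \emph{all-pass column} is a real, stable, rational column vector that has Euclidean norm $1$ on the imaginary axis.

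\begin{lem}\label{lem:borsuk}
Let $\cI$ be an offline phase of size $M<pq(m+1)$. There are $H_j\in\cH_\alpha$ with $\cI(H_j)=\cI(-H_j)$ that converge pointwise on $\C_+$ to a function $\alpha S$ with
\[
S\,\theta_{\rm in}=\theta_{\rm out}
\]
for two all-pass columns $\theta_{\rm in},\theta_{\rm out}$ of McMillan degree at most $m$. If $p=q=1$, then $S=\pm\Theta_\Lambda$ for a generator $\Lambda$ of order at most $m$.
\end{lem}

\begin{proof}
The real block lower triangular Toeplitz matrices with $m+1$ block rows and blocks of size $q\times p$ form a space of dimension $pq(m+1)$. Let $\mathbb S$ be its unit sphere in the spectral norm, and fix $j\ge1$. By Section~\ref{sec:aak} and compactness, there are finitely many real matrix polynomials $P_i$ in $\zeta$ with $\|P_i\|_\infty\le1$ such that the open sets $\{\Toe\in\mathbb S:\|\Toe-\Toe_m(P_i)\|<1/j\}$ cover $\mathbb S$. Take a subordinate partition of unity $(\chi_i)$ and put
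\[
\Phi(\Toe)=\frac12\sum_i\bigl(\chi_i(\Toe)-\chi_i(-\Toe)\bigr)P_i .
\]
This map is odd and continuous, with values in a finite-dimensional space. By convexity, $\|\Phi(\Toe)\|_\infty\le1$ and $\|\Toe_m(\Phi(\Toe))-\Toe\|<1/j$.

The sphere $\mathbb S$ has dimension at least $M$. The Borsuk--Ulam theorem, applied to $\Toe\mapsto\cI(\alpha\Phi(\Toe))$, thus yields an $H_j=\alpha\Phi(\Toe)$ with $\cI(H_j)=\cI(-H_j)$. By Montel's theorem, a subsequence converges locally uniformly to a real function $\alpha S$ with $\|S\|_\infty\le1$ and $\|\Toe_m(S)\|=1$.

Choose a real unit vector at which $\Toe_m(S)$ attains its norm. Read this vector and its image as vector polynomials $f$ and $\tilde f$ in $\zeta$ of degree at most $m$. Then $\tilde f$ is the Taylor polynomial of $Sf$, and in $L^2$ of the unit circle
\[
\|f\|=\|\tilde f\|\le\|Sf\|\le\|f\| .
\]
Hence $Sf=\tilde f$. On the circle we have $|\tilde f|\le|f|$, and the equality of the norms forces $|\tilde f|=|f|$.

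By the Fej\'er--Riesz theorem, there is a real scalar polynomial $r$ of degree at most $m$, without zeros in the open disc, such that $|r|=|f|$ on the circle. Put $\theta_{\rm in}=f/r$ and $\theta_{\rm out}=\tilde f/r$. These columns have norm $1$ on the circle, so they have no poles in the closed disc. As functions of $s$ they are proper, with a common denominator of degree at most $m$. This bounds their McMillan degree by $m$.

If $p=q=1$, then $S=\tilde f/f$ is itself a real, stable all-pass function of degree at most $m$. It is therefore of the form $\pm\Theta_\Lambda$.
\end{proof}

\begin{thm}[Optimality of signal generators]\label{thm:opt}
Consider zero initial conditions and the class $\cH_\alpha$.
\begin{enumerate}[i)]
\item Let $p=q=1$. For every estimator of size $M$ there is a generator $\Lambda$ of order at most $M$ such that
\[
e(u)\ge\alpha\,\rho_\Lambda(u)\qquad\text{for all }u\in L^2(0,T).
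\]
\item Let $p,q$ and the filter $\cW$ be arbitrary, and let $m=\lfloor M/(pq)\rfloor$. Then
\[
\min_{\text{estimators of size }M}\ \ \sup_{u\in\cU_\cW}e(u)=\alpha\,\mu_{m+1}.
\]
The minimum is attained by the steady-state response for the generator of Lemma~\ref{lem:aak}. For $\cW=\cV$ and $m\ge1$ it is attained with $\Lambda_m$.
\end{enumerate}
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:borsuk} with $m=\lfloor M/(pq)\rfloor$. The estimator returns the same signal for $H_j$ and $-H_j$, so $e(u)\ge\|(H_j)_Tu\|_T$ by the triangle inequality. With \eqref{eq:conv} it follows that
\[
e(u)\ge\alpha\|S_Tu\|_T\qquad\text{for all }u .
\]
For $p=q=1$ we have $\|S_Tu\|_T=\rho_\Lambda(u)$ by Lemma~\ref{lem:ss}, which proves i).

For ii), the upper bound follows from Lemmas~\ref{lem:ss}--\ref{lem:lambert}. For the lower bound we show
\begin{equation}\label{eq:Slow}
\sup_{u\in\cU_\cW}\|S_Tu\|_T\ge\mu_{m+1}.
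\end{equation}
Drive a minimal realization of $\theta_{\rm out}$ by $\cW v$, with $v$ scalar. The requirement that its state vanishes at time $T$ imposes at most $m$ linear conditions on $v$. It is thus met by some $v$ with $\|v\|_T=1$ in the span of the first $m+1$ right singular vectors of $\cW$. If the input is switched off at time $T$, the output vanishes from then on. Hence $\|(\theta_{\rm out})_T\cW v\|_T=\|\cW v\|_T\ge\mu_{m+1}$.

The input $u=\cW(\theta_{\rm in})_Tv$ belongs to $\cU_\cW$. The scalar convolution $\cW$ commutes with the other operators, so $S_Tu=(\theta_{\rm out})_T\cW v$. This proves \eqref{eq:Slow}.
\end{proof}

Part i) involves no input class. For one input and one output, the search for a good estimator can thus be confined to generators, whichever inputs are of interest. Part ii) shows that, with several inputs and outputs, the minimax error can improve only after a full block of $pq$ further numbers has been stored. In particular, tangential moments bring no gain in the worst case.

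\subsection{Optimality for the error norm}
Bounding the number $\|E\|_T$ might be easier than estimating the signal $E$. A \emph{rigorous bound of size $M$} consists of an offline phase $\cI$ of size $M$ and an arbitrary function $\gamma$ such that $\gamma(\cI(H),u)\ge\|H_Tu\|_T$ for all $H\in\cH_\alpha$ and $u\in\cU_\cW$. Its overestimation is
\[
\mathrm{ov}=\sup_{H\in\cH_\alpha,\ u\in\cU_\cW}\bigl(\gamma(\cI(H),u)-\|H_Tu\|_T\bigr).
\]

\begin{thm}\label{thm:norm}
Consider zero initial conditions and let $m=\lfloor M/(pq)\rfloor$. For the generators in Theorem~\ref{thm:opt}-ii), the bound $\gamma=\|\Fss(w)\|_T+\alpha\rho_\Lambda(u)$ is rigorous and has $\mathrm{ov}\le2\alpha\mu_{m+1}$. Conversely, every rigorous bound of size $M$ satisfies
\begin{enumerate}[i)]
\item $\mathrm{ov}\ge\alpha\mu_{m+1}$ if $\cI$ is linear;
\item $\mathrm{ov}\ge\alpha\mu_{m+1}/44$ for any offline phase $\cI$, if $p=q=1$ and $\cW=\cV$.
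\end{enumerate}
\end{thm}

\begin{proof}
The first claim follows from Lemmas~\ref{lem:ss}--\ref{lem:lambert}. If $\cI$ is linear, the functions of Lemma~\ref{lem:borsuk} satisfy $\cI(H_j)=0=\cI(0)$. Hence $\gamma(\cI(0),u)\ge\alpha\|S_Tu\|_T$, while the true error for $H=0$ is zero. Now \eqref{eq:Slow} gives i).

For ii) we have $m=M$. Put $\tau=T/8$, and for $j\in\mathbb Z$ let
\[
\omega_j=\frac{(2j+1)\pi}{\tau},\qquad
\phi_j(s)=\Bigl(\frac1\tau\int_0^\tau e^{(\iu\omega_j-s)t}dt\Bigr)^2=\Bigl(\frac{1+e^{-s\tau}}{\tau(s-\iu\omega_j)}\Bigr)^2 .
\]
The impulse response of $\phi_j$ is supported in $[0,T/4]$. We have $\phi_j(\iu\omega_j)=1$ and $\phi_j(\iu\omega_l)=0$ for $l\ne j$. The partial fraction expansion of $1/\cos^2$ gives $\sum_j|\phi_j|=1$ on the imaginary axis. For $a\in\R^{M+1}$ with $\max_j|a_j|=1$, the function
\[
G_a=\alpha\sum_{j=0}^M\max(a_j,0)\,(\phi_j+\phi_{-j-1})
\]
is therefore real, with $\|G_a\|_\infty\le\alpha$.

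The $L$th Fej\'er mean $G_a^L$ lies in $\cH_\alpha$ and depends continuously on $a$ within a finite-dimensional space. The Borsuk--Ulam theorem yields $a^L$ with $\cI(G^L_{a^L})=\cI(G^L_{-a^L})$. Along a subsequence $a^L\to a$, and after a change of sign we may assume $a_j=1$ for some $j$. Equal data give equal bounds, so \eqref{eq:conv} implies
\[
\mathrm{ov}\ge\|(G_a)_Tu\|_T-\|(G_{-a})_Tu\|_T\qquad\text{for all }u\in\cU_\cV .
\]

Let $u$ be a multiple of $\sin(\omega_jt)$ with $\|\dot u\|_T=1$. Then $\|u\|_T=1/\omega_j\ge\mu_{M+1}/16$, and one quarter of the energy of $u$ lies in $[0,T/4]$. On $[T/4,T]$ the two responses are in steady state, and they equal $\alpha u$ and $0$, respectively. The first norm is thus at least $\frac{\sqrt3}2\alpha\|u\|_T$. By causality, the second is at most $\frac12\alpha\|u\|_T$. The claim follows from $(\sqrt3-1)/32>1/44$.
\end{proof}

\section{Analytical validation}\label{sec:valid}
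Throughout this section, $p=q=1$ and $\er x_0=\mb 0$.

\subsection{Comparison with the Fourier series bound}\label{sec:fourier}
Let $w^K$ be the Fourier series of $u$ of order $K$, and let $\er x_{\rm st}$ be the initial value of its steady state. The bound of \cite{LS23} is
\[
\gamma_K=\|\Fss(w^K)\|_T+\sqrt{\er x_{\rm st}^T\er Q\er x_{\rm st}}+\alpha\|u-w^K\|_T .
\]

Take $H(s)=\alpha a/(s+a)$ with $a>0$, and $u(t)=\sin(\omega t)$ with $\omega=2\pi/T$. Then $w^K=u$, so $\gamma_K$ has the same value for all $K\ge1$. The transient is $\alpha a\omega(a^2+\omega^2)^{-1}e^{-at}$, and the impulse response is bounded by $\alpha a$. Hence
\[
\gamma_K\ge\frac{\alpha\,\omega\sqrt{a/2}}{a^2+\omega^2},\qquad \|E\|_T\le\alpha aT\|u\|_T .
\]
The ratio $\lim_K\gamma_K/\|E\|_T$ is therefore arbitrarily large for small $a$. For the bounds of Theorem~\ref{thm:bound}, the corresponding limit is $1$ for every $a$.

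For the ramp $u(t)=t$ and any $H\in\cH_\alpha$, the last term of $\gamma_K$ alone is
\[
\alpha\Bigl(\frac T2\sum_{l>K}\frac{T^2}{\pi^2l^2}\Bigr)^{1/2}\ge\frac{\alpha T^{3/2}}{\pi\sqrt{2K+2}} .
\]
With the same number of moments and $u_0=0$, Theorem~\ref{thm:bound} gives $\Delta_{2K+1}\le\alpha T^{3/2}/((2K+\frac32)\pi)$. We do not claim that the new upper bound is smaller than $\gamma_K$ in every instance.

\subsection{Sharpness for Balanced Truncation}
Errors of BT have more structure than Assumption~\ref{ass} records, so one might hope for better constants in that case. Let $\cH_\alpha^{\rm BT}\subset\cH_\alpha$ be the set of error transfer functions of BT with arbitrary $N$, $n=N-1$, $\sigma_n>\sigma_N$ and $2\sigma_N=\alpha$.

\begin{prop}\label{prop:bt}
Let $m\ge1$.
\begin{enumerate}[i)]
\item Suppose that an estimator stores only the moments of a generator $\Lambda$ of order $m$. For every input $u$, its worst-case error over $\cH^{\rm BT}_\alpha$ is at least $\frac\alpha2\rho_\Lambda(u)$. On $\cU_\cW$ it is thus at least $\frac\alpha2\mu_{m+1}$.
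\item For the generator $\Lambda_m$, the supremum of $\|E-\Fss(w)\|_T$ over $H\in\cH_\alpha^{\rm BT}$ and $u\in\cU_\cV$ equals $\alpha/\Omega$.
\end{enumerate}
\end{prop}

\begin{proof}
We first construct a family of BT errors. Let $\Theta=\Theta_\Lambda$. Choose a real controllable pair $(\mb A_1,\mb b_0)$ with the eigenvalues $-s_k$ and the controllability Gramian $\mb I$. Then $\mb A_1+\mb A_1^T=-\mb b_0\mb b_0^T$, and
\[
1-\mb b_0^T(s\mb I-\mb A_1)^{-1}\mb b_0=\frac{\det(s\mb I+\mb A_1^T)}{\det(s\mb I-\mb A_1)}=\Theta(s).
\]
For $\sigma>1$, $\kappa>0$ and $\eta=\pm1$, put $\mb b_1=\sqrt\sigma\,\mb b_0$ and $\beta=\kappa(\sigma+\eta)$, and define the FOM by
\[
\mb A=\begin{bmatrix}\mb A_1&-\eta\kappa\mb b_1\\-\kappa\mb b_1^T&-\beta^2/2\end{bmatrix},\qquad
\mb B=\sqrt{\frac\alpha2}\begin{bmatrix}\mb b_1\\ \beta\end{bmatrix},\qquad
\mb C=\sqrt{\frac\alpha2}\begin{bmatrix}\eta\mb b_1^T&\beta\end{bmatrix},\qquad \mb D=0 .
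\]
Blockwise multiplication shows that $\boldsymbol\Sigma=\frac\alpha2\operatorname{diag}(\sigma\mb I,1)$ solves both $\mb A\boldsymbol\Sigma+\boldsymbol\Sigma\mb A^T=-\mb B\mb B^T$ and $\mb A^T\boldsymbol\Sigma+\boldsymbol\Sigma\mb A=-\mb C^T\mb C$. Since $\mb b_1^T(s\mb I-\mb A_1)^{-1}\mb b_1=\sigma(1-\Theta)$, the Schur complement of $s\mb I-\mb A_1$ in $s\mb I-\mb A$ is
\[
s+\tfrac{\kappa^2}2\bigl(1+\sigma^2+2\eta\sigma\Theta(s)\bigr).
\]
Its real part is at least $\kappa^2(\sigma-1)^2/2>0$ for $\re s\ge0$. Hence $\mb A$ is Hurwitz, and the FOM is balanced with Gramian $\boldsymbol\Sigma$. By block inversion, truncation of the last state leaves the error
\[
H_\eta(s)=\alpha\,\frac{(1+\eta\sigma\Theta(s))^2}{2s/\kappa^2+1+\sigma^2+2\eta\sigma\Theta(s)}\ \in\ \cH_\alpha^{\rm BT}.
\]

To prove i), note that $H_{+1}-H_{-1}$ is $\Theta$ times a function analytic on $\C_+$. The two systems therefore have the same moments at $\Lambda$, and the worst-case error is at least $\frac12\|(H_{+1}-H_{-1})_Tu\|_T$. Let $\kappa\to\infty$ and $\sigma\to1$. Since $|\Theta|<1$ on $\C_+$, we get $H_\eta\to\alpha(1+\eta\Theta)/2$ pointwise. Now \eqref{eq:conv} and Lemma~\ref{lem:ss} give the lower bound $\frac\alpha2\rho_\Lambda(u)$. The supremum of $\rho_\Lambda$ on $\cU_\cW$ is at least $\mu_{m+1}$, because $\dim\cX_\Lambda=m$.

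To prove ii), let $\Lambda=\Lambda_m$ and $\sigma\to\infty$ with $\kappa$ fixed. Then $H_\eta\to\alpha\Theta^2$ pointwise, and the moments tend to zero. Hence $\|E-\Fss(w)\|_T\to\alpha\|\Theta_T^2u\|_T$. Let $\xi(t)=\cos(\Omega t)$ on $[0,T]$, extended by zero. With $d$ from \eqref{eq:psi}, its Laplace transform is $d(s)/(s^2+\Omega^2)$, which vanishes on $\Lambda_m$. This has two consequences. First, $\xi=\Theta_Tv$ for some $v$ with $\|v\|_T\le\|\xi\|_T$. Second, $(\cV\xi)(t)=(-1)^m\xi(T-t)/\Omega$ is orthogonal to $\cX_{\Lambda_m}$. For $u=\cV v$, Lemma~\ref{lem:ss} now gives
\[
\|\Theta_T^2u\|_T=\|\Theta_T\cV\xi\|_T=\rho_{\Lambda_m}(\cV\xi)=\Omega^{-1}\|\xi\|_T\ge\Omega^{-1}\|\dot u\|_T .
\]
Together with \eqref{eq:headline}, this proves ii).
\end{proof}

\section*{Conclusion}
For zero initial conditions, and in the worst case over all error systems that obey the a priori bound, the moments of a generator with growing modes are optimal offline data for estimating the error signal. This holds input by input for one input and one output, and on every scalar filter class in general. For the integrator class, an optimal generator is given by the Lambert W function and depends only on $T$ and its order. It leads to convergent two-sided bounds with the same number of shifted factorizations as the Fourier approach.

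Two constants remain undetermined. One is the exact minimal overestimation of the error norm, which Theorem~\ref{thm:norm} only encloses. The other is the minimax error for BT itself, where Proposition~\ref{prop:bt} leaves a factor of two and covers only estimators based on moments in $\C_+$. We have not run numerical experiments, and the behavior on benchmark models remains to be tested.

\begin{thebibliography}{99}\small

\bibitem{AAK71} V.~M. Adamjan, D.~Z. Arov, and M.~G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur--Takagi problem. \emph{Math. USSR-Sb.}, 15:31--73, 1971.

\bibitem{Ant05} A.~C. Antoulas. \emph{Approximation of Large-Scale Dynamical Systems}. SIAM, Philadelphia, 2005.

\bibitem{Ast10} A.~Astolfi. Model reduction by moment matching for linear and nonlinear systems. \emph{IEEE Trans. Automat. Control}, 55(10):2321--2336, 2010.

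\bibitem{BM05} G.~Beylkin and L.~Monz\'on. On approximation of functions by exponential sums. \emph{Appl. Comput. Harmon. Anal.}, 19:17--48, 2005.

\bibitem{CGHJK96} R.~M. Corless, G.~H. Gonnet, D.~E.~G. Hare, D.~J. Jeffrey, and D.~E. Knuth. On the Lambert W function. \emph{Adv. Comput. Math.}, 5:329--359, 1996.

\bibitem{CGSL19} M.~Cruz Varona, R.~Gebhart, J.~Suk, and B.~Lohmann. Practicable simulation-free model order reduction by nonlinear moment matching. arXiv:1901.10750, 2019.

\bibitem{Enn84} D.~F. Enns. Model reduction with balanced realizations: An error bound and a frequency weighted generalization. In \emph{Proc. 23rd IEEE Conf. Decision and Control}, pages 127--132, 1984.

\bibitem{EF18} M.~Ettehad and S.~Foucart. Approximability models and optimal system identification. arXiv:1811.08870, 2018.

\bibitem{FAB17} L.~Feng, A.~C. Antoulas, and P.~Benner. Some a posteriori error bounds for reduced-order modelling of (non-)parametrized linear systems. \emph{ESAIM: Math. Model. Numer. Anal.}, 51(6):2127--2158, 2017.

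\bibitem{FM80} S.~D. Fisher and C.~A. Micchelli. The $n$-width of sets of analytic functions. \emph{Duke Math. J.}, 47:789--801, 1980.

\bibitem{FM85} S.~D. Fisher and C.~A. Micchelli. Optimal sampling of holomorphic functions. II. \emph{Math. Ann.}, 273:131--147, 1985.

\bibitem{FF90} C.~Foias and A.~E. Frazho. \emph{The Commutant Lifting Approach to Interpolation Problems}. Birkh\"auser, Basel, 1990.

\bibitem{GLP90} K.~Glover, J.~Lam, and J.~R. Partington. Rational approximation of a class of infinite-dimensional systems I: Singular values of Hankel operators. \emph{Math. Control Signals Systems}, 3:325--344, 1990.

\bibitem{HO11} B.~Haasdonk and M.~Ohlberger. Efficient reduced models and a posteriori error estimation for parametrized dynamical systems by offline/online decomposition. \emph{Math. Comput. Model. Dyn. Syst.}, 17(2):145--161, 2011.

\bibitem{LS22} B.~Liljegren-Sailer. Effective error estimation for model reduction with inhomogeneous initial conditions. arXiv:2201.06631, 2022.

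\bibitem{LS23} B.~Liljegren-Sailer. A time domain a posteriori error bound for balancing-related model order reduction. arXiv:2301.01052, 2023.

\bibitem{MMZ02} G.~Meinsma, L.~Mirkin, and Q.-C. Zhong. A Nehari theorem for continuous-time FIR systems. In \emph{Proc. MTNS}, Notre Dame, 2002.

\bibitem{Oht99} Y.~Ohta. Hankel singular values and vectors of a class of infinite-dimensional systems: Exact Hamiltonian formulas for control and approximation problems. \emph{Math. Control Signals Systems}, 12:361--375, 1999.

\bibitem{Pel03} V.~V. Peller. \emph{Hankel Operators and Their Applications}. Springer, New York, 2003.

\end{thebibliography}
\end{document}
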